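# Online risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the following online problem. In trial $t$ the learner draws a vector $w$ from a fixed subset of the unit ball in $\mathbb R^n$, such as the unit sphere. It then learns the distribution of a random loss vector $X^t$ and pays a risk determined by the distribution of $w\cdot X^t$. When the risk is the variance, Matrix Hedge has regret $O(\sqrt{T\ln n})$ over $T$ trials. We ask whether other risks allow a logarithmic dependence on $n$, and give two answers.

First, suppose that the $X^t$ have bounded means and bounded Poincaré constants, or are mixtures of such vectors. Then a single algorithm has regret $O(\sqrt{T\ln n}\,\ln^3T)$ for all risks that are Lipschitz in the stop-loss distance, including mean absolute deviation and conditional value at risk. Neither the risks nor the comparison class need be convex. On the sphere the bound is optimal up to the factor $\ln^3T$ for $T\ge\ln n$. The algorithm is regularized with a combination of the Shannon and von Neumann entropies, and it is not computationally efficient.

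Second, suppose that only the second moments of the $X^t$ are bounded. Consider the risks $E\phi(w\cdot X^t)$ with $\phi$ continuous and of at most quadratic growth. Every such $\phi$ that is not a polynomial of degree at most two forces regret $n^{1/2-o(1)}\sqrt T$ on the comparison class $\{\pm n^{-1/2}\}^n$ for $T\ge n$.

**Keywords** Online learning · Risk measures · Matrix Hedge · Von Neumann entropy · Poincaré inequality · Locally decodable codes

## 1 Introduction

In the online variance minimization problem of Warmuth and Kuzmin (2012), the learner picks a unit vector $w\in\mathbb R^n$ in each trial. It is then shown the covariance matrix $C$ of a random loss vector $X$ and pays $w^\top Cw$, the variance of $w\cdot X$. Its *regret* is its expected total loss minus that of the best fixed vector. The sphere contains exponentially many well separated directions, so treating each as an expert gives regret of roughly $\sqrt{nT}$. Their Matrix Hedge algorithm achieves $O(\sqrt{T\ln n})$ when $C\preceq\mathrm{Id}$, as if there were only $n$ directions.

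Variance is only one measure of risk. Portfolios are also judged by their absolute deviation, their expected shortfall and their higher moments, and Warmuth and Kuzmin close by asking for more refined criteria. In this paper the loss of a vector $u$ in trial $t$ is
$$f^t(u)=R^t(u\cdot X^t),$$
where $R^t$ is a functional of the whole distribution of $u\cdot X^t$. An adversary chooses $R^t$ and the distribution of $X^t$ anew in each trial. The learner and the comparator are confined to an arbitrary subset $\mathcal U$ of the unit ball, for example the sphere, the simplex or a set of sparse portfolios.

Our main result (Theorem 2.1) is that the logarithm survives for a large class of risks. Let the $R^t$ be Lipschitz in the stop-loss distance, and let the $X^t$ be mixtures of vectors with bounded means and bounded Poincaré constants. Then the regret of our algorithm is
$$O\big(\sqrt{T\ln n}\,\ln^3T\big).\tag{1.1}$$
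Such $X^t$ typically have length about $\sqrt n$, and their coordinates may be dependent. For centered log-concave $X^t$ with bounded covariance, we lose one further factor $\sqrt{\ln n}$. For subgaussian $X^t$ we obtain a bound like (1.1) for each fixed moment, and a weaker bound for general risks (Theorem 2.2).

The variance bound needs no assumption beyond second moments. In the second part of the paper we show that this feature is special to the mean and the variance (Theorem 3.1). Let $\phi$ be continuous, of at most quadratic growth, and not a polynomial. If we only assume $EX^t(X^t)^\top\preceq\mathrm{Id}$, then the losses $E\phi(u\cdot X^t)$ force regret
$$n^{-o(1)}\sqrt{T\min(T,n)}\tag{1.2}$$
on $\mathcal U=\{\pm n^{-1/2}\}^n$. So essentially nothing beats running Hedge on all $2^n$ vectors. The same lower bound holds on the sphere if the adversary may use both $\phi$ and $-\phi$.

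### 1.1 Linear versus nonlinear risk

The variance is linear in the dyad $uu^\top$. A mixture of directions can therefore be replaced by its density matrix, whose entropy is at most $\ln n$. This fails for other risks. The uniform distributions on the basis vectors and on the sphere have the same density matrix. Yet if $X$ has independent Laplace coordinates, then $u\cdot X$ is Laplace under the first and typically almost Gaussian under the second.

Our parameter is therefore the mixture itself, and matrix entropy enters through the regularizer. Call a mixture of directions stable if all linear and quadratic forms have variance $O(\lambda)$ under it. We use two facts.

- Revealing $O((\ln n)/\lambda)$ bits of information about a random direction makes its conditional distribution stable. The reason is that information about a fluctuating quadratic form lowers the matrix entropy.
- Under a stable mixture, every risk in our class has standard deviation about $\sqrt\lambda$. The reason is that the fluctuating part of $u$ contributes a nearly Gaussian term to $u\cdot X$.

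Our regularizer records the cost of this information at all scales $\lambda$ at once.

### 1.2 Relation to previous work

Matrix Hedge builds on Tsuda et al. (2005) and was found independently by Arora and Kale (2007). Refinements such as Gong et al. (2025) treat losses that are linear or convex in the density matrix.

For a convex risk on a convex set $\mathcal U$, gradient descent already has dimension-free regret (Zinkevich 2003). This does not apply to the sphere. The general bounds that we know for the sphere come from covering it, or from the contraction lemma for sequential Rademacher complexity (Rakhlin et al. 2015). Contraction handles Lipschitz functions of the mean and the variance. For an expected loss $E\phi(u\cdot X)$ it must be applied to individual outcomes of $X$, and it then pays for their length. Both routes give about $\sqrt{nT}$ in our setting. Kothari and Steinhardt (2017) and Diakonikolas et al. (2025) certify upper bounds on the moments of Poincaré and subgaussian vectors up to constant factors. A regret bound needs vanishing additive error.

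Even-Dar et al. (2006) prove impossibility results for risk measured across time. As in Warmuth and Kuzmin (2012), our risks are measured within a trial and then summed.

Several of our tools have precedents.

- Removing correlations by revealing a little information is the idea of Raghavendra and Tan (2012) and Eldan (2020). The von Neumann entropy is the budget for such an argument in Brandão and Harrow (2013).
- Each term of our regularizer has the form of an information bottleneck (Tishby et al. 1999). Combining scales is chaining, as used for mutual information by Asadi et al. (2018) and for online algorithms by Gaillard and Gerchinovitz (2015).
- Lemma 2.4 belongs to the family of central limit theorems for projections (Sudakov 1978; Bobkov et al. 2020; Jiang et al. 2020). It uses the Poincaré inequality in the manner of Courtade et al. (2019). For (1.1) we need an error linear in $\sqrt\lambda$, with no isotropy assumption.
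- Locally decodable codes (Katz and Trevisan 2000) were connected to Rademacher averages by Briët et al. (2012, 2019). Our lower bound combines a Reed–Muller code with a way of reading long parities through an arbitrary non-polynomial $\phi$.

### 1.3 Outline of the paper

Section 2 contains the upper bounds. We give definitions in Sect. 2.1, motivate the algorithm in Sect. 2.2 and prove (1.1) in Sect. 2.3. Section 2.4 states the subgaussian bounds. Section 3 proves (1.2), and Sect. 4 lists open problems. Appendix A proves the Gaussian approximation lemma, and Appendix B proves the subgaussian bounds.

## 2 Risk minimization under a Poincaré inequality

### 2.1 Definitions

Throughout, $n,T\ge2$ and $\ell=\ln\ln(8n)\ge1$. The letter $c$ denotes positive absolute constants that may change from line to line, and a subscript shows further dependence. We write $|\cdot|$ for the Euclidean norm and $\mathrm{sd}$ for the standard deviation.

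**Risks.** For integrable random variables, the (two-sided) *stop-loss distance* is
$$\delta(Z,Z')=\sup_{a\in\mathbb R}\big|E|Z-a|-E|Z'-a|\big|.$$
It depends only on the two distributions and satisfies the triangle inequality. It is jointly convex under mixing, is unchanged by a common translation, and is at most $E|Z-Z'|$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\xi^{-2}d\xi$ gives
$$\delta(Z,Z')\le\frac2\pi\int_0^\infty\big|Ee^{\mathrm i\xi Z}-Ee^{\mathrm i\xi Z'}\big|\,\frac{d\xi}{\xi^2}.\tag{2.1}$$

A risk $R$ is *admissible* if $|R(Z)-R(Z')|\le\delta(Z,Z')$ for all $Z,Z'$. The following risks are admissible.

- The expected loss $E\phi(Z)$ for convex 1-Lipschitz $\phi$. Up to additive constants, such a $\phi$ is an average of the functions $|z-a|$ and their limits $\pm z$.
- The conditional value at risk $\min_a\{a+E(Z-a)_+/\alpha\}$, multiplied by its level $\alpha$.
- Half the mean absolute deviation $E|Z-EZ|$.
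- Any function of admissible risks that is 1-Lipschitz in the maximum norm. This covers sign changes and tradeoffs. After scaling, it covers ratios with a bounded numerator and a denominator bounded away from zero.

**Loss vectors.** A random vector $X$ is *$r$-Poincaré* if
$$\mathrm{Var}\,F(X)\le r^2E|\nabla F(X)|^2$$
for all smooth square integrable $F$, real or complex. Its covariance matrix is then at most $r^2\,\mathrm{Id}$. Also $E|u\cdot(X-EX)|^m\le(crm)^m$ for unit $u$ and $m\ge1$ (Gromov and Milman 1983).

We say that $X$ has *scale at most $\kappa$* if there is a random variable $\Theta$ such that, given $\Theta$, the vector $X$ is $r_\Theta$-Poincaré with mean $m_\Theta$, and $E(r_\Theta+|m_\Theta|)\le\kappa$. Standard Gaussian vectors and vectors of independent standard Laplace coordinates have scale $O(1)$. So do their centered 1-Lipschitz images. Standard multivariate Student vectors with at least two degrees of freedom also qualify, because they are Gaussian scale mixtures.

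If $R$ is admissible and $X$ has scale at most one, then $f(u)=R(u\cdot X)$ is 1-Lipschitz:
$$|f(u)-f(u')|\le E|(u-u')\cdot X|\le|u-u'|.\tag{2.2}$$

**Stable mixtures.** Let $\mu$ be a finitely supported distribution on the unit ball, with mean $\bar u$. Put $z=u-\bar u$ and $W=E_\mu zz^\top$, so that $\mathrm{tr}\,W\le1$. We work on the range of $W$ in an eigenbasis, with eigenvalues $\rho_i>0$. Their logarithmic means are
$$\Lambda_{ij}=\frac{\rho_i-\rho_j}{\ln\rho_i-\ln\rho_j}\le\frac{\rho_i+\rho_j}2,$$
where $\Lambda_{ij}=\rho_i$ if $\rho_i=\rho_j$. For a complex function $g$ of $u$, let $D(g)=E_\mu[g\,(zz^\top-W)]$. We call $\mu$ *$\lambda$-stable* if
$$W\preceq\lambda\,\mathrm{Id}\qquad\text{and}\qquad\sum_{i,j}\frac{|D_{ij}(g)|^2}{\Lambda_{ij}}\le\lambda E_\mu|g|^2\quad\text{for all }g.\tag{2.3}$$
For a real symmetric $Q$, take $g=z^\top Qz-\mathrm{tr}(WQ)$. Then $E_\mu g^2=\mathrm{tr}(QD(g))$, and the Cauchy–Schwarz inequality shows that stability implies
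$$\mathrm{Var}_\mu(z^\top Qz)\le\lambda\sum_{i,j}\Lambda_{ij}Q_{ij}^2\le\lambda\,\mathrm{tr}(WQ^2).\tag{2.4}$$

### 2.2 Algorithm and motivation

Fix a finite set $\mathcal V\subseteq\mathcal U$ that comes within distance $1/T$ of every point of $\mathcal U$. In trial $t$ the algorithm draws its vector from a distribution $\mu^{t-1}$ on $\mathcal V$ and then sees $f^t$. With $\mu\cdot f=E_\mu f$, the total losses are
$$L_{\rm alg}=\sum_{t=1}^T\mu^{t-1}\cdot f^t,\qquad L_u=\sum_{t=1}^Tf^t(u).$$

There are two natural regularizers. The Shannon entropy $H(\mu)$ reacts to every change of $\mu$, but its range can exceed $n$. The matrix entropy
$$S(\mu)=\mathrm{tr}(2W-W\ln W)$$
lies in $[0,2+\ln n]$, but it sees only second moments. Note that $S$ is concave in $\mu$. Indeed, $2x-x\ln x$ is concave and increasing on $[0,1]$, and the covariance of a mixture dominates the average of the covariances.

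We combine the two. Let $U\sim\mu$. A *channel* is a conditional distribution, given $U$, of messages $M_1,\dots,M_J$ with finitely many values. Let $\mu_j$ be the conditional distribution of $U$ given $M_{\le j}=(M_1,\dots,M_j)$, and let $I$ denote mutual information. Define
$$\Psi(\mu)=\min_{\text{channels}}\ \sum_{j=1}^J\Big(E\,S(\mu_j)+\tfrac12\,4^{-j}\,I(U;M_{\le j})\Big).\tag{2.5}$$
At each level we pay Shannon information for what has been revealed and matrix entropy for what remains. Constant messages show that
$$0\le\Psi\le J(2+\ln n).$$

The minimum in (2.5) is attained. Since $I(U;M_{\le j})=H(\mu)-EH(\mu_j)$, the cost depends only on the tree of conditional distributions, in which every node is an average of its children. By Carathéodory's theorem, we can reweight the children of a node so that at most $|\mathcal V|+1$ remain, while preserving the node and the expected cost of its subtree. Hence messages with $|\mathcal V|+1$ values suffice. These channels form a compact set, and the cost is jointly continuous in $\mu$ and the channel. It follows that $\Psi$ is continuous as well.

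The update trades this entropy off against the past loss, with learning rate $\eta>0$:
$$\mu^t\in\arg\min_\mu\ \eta\sum_{q=1}^t\mu\cdot f^q-\Psi(\mu).\tag{2.6}$$
The regularizer does not depend on the risks or on the loss vectors.

### 2.3 Proof of relative loss bounds

We first show that an optimal channel leaves only stable mixtures behind.

**Lemma 2.1** *For an optimal channel in (2.5) and $1\le j\le J$, the distribution $\mu_j$ is $4^{-j}$-stable with probability one.*

*Proof* Fix a value of $M_{\le j}$ that has probability $p>0$, and let $\nu$ be the corresponding conditional distribution. Here $z$, $W$ and $D$ refer to $\nu$. Let $g$ be real with $E_\nu g=0$, and let $\theta$ be small. The distribution $\nu_\theta=(1+\theta g)\nu$ has covariance $W+\theta D(g)-\theta^2bb^\top$, where $b=E_\nu[gz]$. All these matrices live on the range of $W$. The Daleckii–Krein formula (Bhatia 1997, Sect. V.3) gives
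$$A:=-\frac{d^2}{d\theta^2}S(\nu_\theta)\Big|_{\theta=0}=\sum_{i,k}\frac{D_{ik}(g)^2}{\Lambda_{ik}}+2\,b^\top(\mathrm{Id}-\ln W)\,b.$$

Append a symbol $B$ to $M_j$. If $M_{\le j}$ has the fixed value, let $B=\pm1$ with probabilities $(1\pm\theta g(U))/2$, using fresh randomness. Otherwise let $B=0$.

Levels below $j$ are unaffected. At level $j$, the distribution $\nu$ splits evenly into $\nu_\theta$ and $\nu_{-\theta}$, so the $S$ term drops by $p\theta^2A/2+o(\theta^2)$. By concavity, the later $S$ terms do not increase. At each level $k\ge j$, the information grows by
$$I(U;B\mid M_{\le k})=H(B\mid M_{\le k})-H(B\mid U,M_{\le j})\le I(U;B\mid M_{\le j})=\tfrac12p\theta^2E_\nu g^2+o(\theta^2).$$
The weights of these levels sum to less than $4^{-j}$. Optimality therefore forces $A\le4^{-j}E_\nu g^2$.

The second term of $A$ is at least $2|b|^2$, so the choice $g=z_i$ gives $\rho_i\le4^{-j}$. The first term gives the other condition in (2.3) for real centered $g$. Centering does not change $D(g)$, and real and imaginary parts can be treated separately. □

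For a loss $f$ and $j\ge1$, let $\sigma_j(f)$ be the supremum of $\mathrm{sd}_\mu(f)$ over $4^{-j}$-stable distributions on $\mathcal V$. Let $\sigma_0(f)$ be the supremum over all distributions on $\mathcal V$, and put
$$K(f)=\sum_{j=0}^{J-1}4^j\sigma_j(f)^2.$$
The next lemma is a form of strong concavity.

**Lemma 2.2** *Let $\bar\mu=(\mu_++\mu_-)/2$ and $\gamma=\Psi(\bar\mu)-\frac12(\Psi(\mu_+)+\Psi(\mu_-))$. Then $\gamma\ge0$, and for every $f$,*
$$(\mu_+-\mu_-)\cdot f\le2\sigma_J(f)+8\sqrt{K(f)\gamma}.$$

*Proof* Draw a uniform sign $\epsilon$ and then $U\sim\mu_\epsilon$. Pass $U$ through a channel that is optimal for $\bar\mu$. The same channel gives upper bounds on $\Psi(\mu_\pm)$. Conditioning on $\epsilon$ does not increase the expected $S$ terms. The messages depend on $\epsilon$ only through $U$, so
$$I(U;M_{\le j}\mid\epsilon)=I(U;M_{\le j})-I_j,\qquad\text{where }I_j=I(\epsilon;M_{\le j}).$$
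Therefore $\gamma\ge\frac12\sum_j4^{-j}I_j$.

Let $f_j=E[f(U)\mid M_{\le j}]$ and $f_0=Ef(U)$. By Lemma 2.1, $E(f(U)-f_j)^2\le\sigma_j^2$. Hence also $E(f_j-f_{j-1})^2\le\sigma_{j-1}^2$. Pinsker's inequality gives $E\big(E[\epsilon\mid M_{\le j}]\big)^2\le2I_j$. Telescoping from $f_0$ to $f(U)$ and applying the Cauchy–Schwarz inequality twice, we obtain
$$\tfrac12(\mu_+-\mu_-)\cdot f=E[\epsilon f(U)]\le\sigma_J+\sum_{j=1}^J\sigma_{j-1}\sqrt{2I_j}\le\sigma_J+\sqrt{4K}\sqrt{4\gamma}.\qquad\square$$

**Lemma 2.3** *For any sequence of losses and any $u\in\mathcal V$, update (2.6) satisfies*
$$L_{\rm alg}\le L_u+\frac{J(2+\ln n)}\eta+\sum_{t=1}^T\big(16\eta K(f^t)+4\sigma_J(f^t)\big).$$

*Proof* We use the be-the-leader argument (Kalai and Vempala 2005). Let $F_t$ be the objective in (2.6). Then $F_t(\mu^t)\ge F_{t-1}(\mu^{t-1})+\eta\,\mu^t\cdot f^t$. Summing over $t$ and comparing $\mu^T$ with the point mass at $u$ gives
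$$\sum_t\mu^t\cdot f^t\le L_u+J(2+\ln n)/\eta.$$

It remains to bound $x=(\mu^{t-1}-\mu^t)\cdot f^t$. Apply Lemma 2.2 with $\mu_+=\mu^{t-1}$ and $\mu_-=\mu^t$. Adding the inequalities $F_{t-1}(\mu^{t-1})\le F_{t-1}(\bar\mu)$ and $F_t(\mu^t)\le F_t(\bar\mu)$ gives $0\le\gamma\le\eta x/4$. Thus
$$x\le2\sigma_J+4\sqrt{K\eta x}\le2\sigma_J+x/2+8\eta K,$$
and so $x\le4\sigma_J+16\eta K$. □

So far the losses were arbitrary. The Poincaré inequality enters through the following lemma, which is proven in Appendix A. Note that the variance $\mathrm{tr}(WC)$ appearing in it is the trace loss of Matrix Hedge.

**Lemma 2.4** *Let $\mu$ be $\lambda$-stable with $0<\lambda\le1$. Let $Y$ be centered and $r$-Poincaré with covariance $C$. If $E_\mu|g|^2\le1$ and $r\sqrt\lambda\max|g|\le2$, then*
$$E_Y\Big|E_\mu\big[g\,e^{\mathrm iz\cdot Y}\big]-e^{-\mathrm{tr}(WC)/2}E_\mu g\Big|\le c\,\ell\,r\sqrt\lambda.$$

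**Lemma 2.5** *Let $f(u)=R(u\cdot X)$, where $R$ is admissible and $X$ has scale at most one. If $\mu$ is $\lambda$-stable with $0<\lambda\le1$, then*
$$\mathrm{sd}_\mu(f)\le c\,\ell\sqrt\lambda\,\ln(e/\lambda).$$

*Proof* First let $Y$ be centered and $r$-Poincaré with $r>0$, and put $\chi_\xi(u)=Ee^{\mathrm i\xi u\cdot Y}$. We claim that
$$\mathrm{sd}_\mu(\chi_\xi)\le c\,\ell\,r|\xi|\sqrt\lambda.\tag{2.7}$$
We may assume that the left side exceeds $r|\xi|\sqrt\lambda$. Let $g$ be the complex conjugate of $(\chi_\xi-E_\mu\chi_\xi)/\mathrm{sd}_\mu(\chi_\xi)$. This function is centered, and it meets the conditions of Lemma 2.4 for the vector $\xi Y$. Since $|e^{\mathrm i\xi\bar u\cdot Y}|=1$,
$$\mathrm{sd}_\mu(\chi_\xi)=E_\mu[g\chi_\xi]\le E_Y\big|E_\mu[g\,e^{\mathrm i\xi z\cdot Y}]\big|,$$
and (2.7) follows.

Let $u,u'$ be independent draws from $\mu$, and let $\|\cdot\|_2$ be the $L_2$ norm over this pair. We have $|\chi_\xi-1|\le r^2\xi^2/2$, so for $\xi>0$,
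$$\|\chi_\xi(u)-\chi_\xi(u')\|_2\le\min\big(r^2\xi^2,\ c\,\ell\,r\xi\sqrt\lambda,\ 2\big).$$
Insert this into (2.1) using Minkowski's inequality, and split the integral at $r\xi=\sqrt\lambda$ and $r\xi=1/\sqrt\lambda$. We get
$$\|\delta(u\cdot Y,u'\cdot Y)\|_2\le c\,\ell\,r\sqrt\lambda\ln(e/\lambda),$$
which is trivially true for $r=0$ as well. Adding a mean $m$ to $Y$ increases the left side by at most $\|(u-u')\cdot m\|_2\le\sqrt{2\lambda}\,|m|$.

Now average over $\Theta$, using the convexity of $\delta$ and Minkowski's inequality. This bounds $\|\delta(u\cdot X,u'\cdot X)\|_2$, which is at least $\|f(u)-f(u')\|_2=\sqrt2\,\mathrm{sd}_\mu(f)$. □

Tuning the parameters gives our main result.

**Theorem 2.1** *Let $\mathcal U$ be any nonempty subset of the unit ball. Let $f^t(u)=R^t(u\cdot X^t)$, where each $R^t$ is admissible and each $X^t$ has scale at most one. Run update (2.6) with $J=\lceil\log_4T\rceil$ and $\eta=\sqrt{\ln n}/(\ell J\sqrt T)$. Then for every $u\in\mathcal U$,*
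$$L_{\rm alg}\le L_u+c\sqrt{T\ln n}\ \ln^2T\cdot\min(\ell,\ln T).$$

*Proof* By (2.2) we have $\sigma_0(f^t)\le1$, and replacing $\mathcal U$ by $\mathcal V$ costs at most one. Lemma 2.5 gives $\sigma_j(f^t)\le c\ell(j+1)2^{-j}$. Hence $K(f^t)\le c\ell^2J^3$ and $\sigma_J(f^t)\le c\ell J/\sqrt T$. By Lemma 2.3, the regret is at most $c\ell J^2\sqrt{T\ln n}$.

If $\ln n\le T$, then $\ell\le c\ln T$ and we are done. Otherwise the regret is at most $2T\le2\sqrt{T\ln n}$ by (2.2). □

For loss vectors of scale $\kappa$, rescaling multiplies the bound by $\kappa$. A log-concave vector with covariance at most $\mathrm{Id}$ is $c\sqrt{\ln n}$-Poincaré (Klartag 2023). For centered vectors of this kind, the regret is therefore $O(\sqrt T\,\ln n\,\ln^3T)$.

The factor $\sqrt{T\ln n}$ cannot be improved on the sphere. Take $R(Z)=E|Z|$ and $X^t\sim N(0,\mathrm{diag}(l^t))$ with $l^t\in\{0,1\}^n$. Then $f^t(u)\ge\sqrt{2/\pi}\sum_iu_i^2l_i^t$, with equality at the basis vectors. So the standard lower bound for $n$ experts applies (see Cesa-Bianchi and Lugosi 2006), and it has order $\sqrt{T\ln n}$ for $T\ge\ln n$.

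### 2.4 Bounds for the subgaussian case

Call $X$ *subgaussian* if it is centered and $P(|u\cdot X|>x)\le2e^{-x^2/2}$ for all unit $u$ and $x\ge0$. Such a vector may be discrete, so it need not satisfy any Poincaré inequality. The same update still applies. The proof is in Appendix B.

**Theorem 2.2** *For any nonempty subset $\mathcal U$ of the unit ball, update (2.6) with suitable $J$ and $\eta$ has the following guarantees.*

(a) *Fix an integer $k\ge1$. Let $f^t(u)=\pm E(u\cdot X^t)^k$, where each $X^t$ is subgaussian, or is centered and 1-Poincaré. Then the regret is at most $c_k\sqrt{T\ln n}\,\ln^{2k+2}T$.*

(b) *Fix $0<\varepsilon\le1$. Let the $R^t$ be admissible and the $X^t$ subgaussian. If $T\ge e^{c/\varepsilon^2}\ell^3\ln n$, then the regret is at most $\varepsilon T$.*

## 3 Risk minimization under a covariance bound

### 3.1 Definitions

We now fix a continuous function $\phi$ with $|\phi(x)|=O(1+x^2)$. The losses are $f^t(u)=E\phi(u\cdot X^t)$, and we assume only that $EX^t(X^t)^\top\preceq\mathrm{Id}$. These losses are bounded on the unit ball by a constant that depends on $\phi$.

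Let $\Delta_a\phi(b)=\frac12(\phi(b+a)-\phi(b-a))$. For independent uniform signs $\epsilon_i$,
$$\Delta_a^q\phi(b)=E\Big[\epsilon_1\cdots\epsilon_q\ \phi\Big(b+a\sum_{i=1}^q\epsilon_i\Big)\Big].\tag{3.1}$$
So $\Delta_a^q\phi$ measures how well $\phi$ detects a parity of $q$ signs.

### 3.2 Proof of lower bounds

We store almost $n$ bits in a sign vector, in such a way that each bit is the parity of a short block of random coordinates. The construction is a standard Reed–Muller code.

**Lemma 3.1** *Let $q\ge4$ be a power of two and let $d\ge2$. There are $N\ge(q/d)^{d-1}$ partitions $\mathcal P_1,\dots,\mathcal P_N$ of $\{1,\dots,q^d\}$ into blocks of size $q$ with the following property. For every $s^*\in\{\pm1\}^N$, there is a $y\in\{\pm1\}^{q^d}$ such that $\prod_{i\in B}y_i=s_j^*$ for all $j$ and all $B\in\mathcal P_j$.*

*Proof* Index the coordinates by $\mathbb F_q^d$, and fix a set $A\subseteq\mathbb F_q$ of size $\lceil q/d\rceil$. For each $h\in A^{d-1}$, partition $\mathbb F_q^d$ into the lines with direction $(1,h)$.

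Any values on $A^{d-1}$ are interpolated by a polynomial of total degree at most $(d-1)(|A|-1)\le q-1$. Homogenizing it gives a form $P$ of degree $q-1$ in $d$ variables, with arbitrarily prescribed values $P(1,h)$.

The power sum $\sum_{\beta\in\mathbb F_q}\beta^k$ is zero for $0\le k<q-1$ and one for $k=q-1$. Hence the sum of $P$ along any line with direction $(1,h)$ equals $P(1,h)$. Put $y_x=(-1)^{\mathrm{Tr}\,P(x)}$, where $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is linear and onto. □

Next we show that every non-polynomial $\phi$ detects parities with a loss that is only polynomial in $q$.

**Lemma 3.2** *If $\phi$ is not a polynomial, then for every $q\ge1$ there are $0<a\le1/c_\phi$ and $b\in\mathbb R$ such that*
$$|\Delta_a^q\phi(b)|\ge c_\phi\,q^{-4}(1+b^2).$$

*Proof* Implied constants in this proof depend on $\phi$. Write $\check\psi(b)=\int\psi(\xi)e^{\mathrm i\xi b}d\xi$. The function $\phi$ is a real tempered distribution and not a polynomial, so its Fourier transform is not supported at zero. Hence there is a smooth $\psi$, supported in some $[\xi_0,\xi_1]\subset(0,\infty)$, with $\int\phi\check\psi\ne0$.

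A smooth partition of unity splits $\psi$ into $O(q)$ pieces. Each piece is supported in an interval of length $\xi_0/(2q)$ and has $m$-th derivative $O(q^m)$ for $m\le4$. Some piece $\psi_*$ satisfies $|\int\phi\check\psi_*|=\Omega(1/q)$.

Pick $\xi_*$ in its support and let $a=\pi/(2\xi_*)$. On this support $|a\xi-\pi/2|\le\pi/(4q)$, so $\sin^q(a\xi)\ge1/2$. The function $\zeta=\psi_*/\sin^q(a\xi)$ therefore also has $m$-th derivative $O(q^m)$ for $m\le4$. Integration by parts gives $|\check\zeta(b)|=O(q^3)(1+b^2)^{-2}$.

The adjoint of $\Delta_a$ is $-\Delta_a$, and $\Delta_a^q\check\zeta=\mathrm i^q\check\psi_*$. Therefore
$$\Omega(1/q)=\Big|\int\check\zeta\,\Delta_a^q\phi\Big|\le O(q^3)\,\sup_b\frac{|\Delta_a^q\phi(b)|}{1+b^2}.\qquad\square$$

**Theorem 3.1** *Consider the losses of Sect. 3.1.*

(a) *If $\phi$ is a polynomial, necessarily of degree at most two, then regret $c_\phi\sqrt{T\ln n}$ is achievable on every nonempty subset of the unit ball.*

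(b) *Otherwise, let $n$ be larger than an absolute constant and let $\mathcal U=\{\pm n^{-1/2}\}^n$. For every algorithm there is a sequence of centered, finitely supported $X^t$ on which the regret is at least*
$$c_\phi\,e^{-c\sqrt{\ln n\,\ln\ln n}}\,\sqrt{T\min(T,n)}.$$
*The same bound holds on the unit sphere if the adversary may multiply each loss by $\pm1$.*

*Proof* Part (a) is the known matrix bound. Lift $u$ to the unit vector $\tilde u=(1,u,\sqrt{1-|u|^2})/\sqrt2$. The loss is then $\mathrm{tr}(\tilde u\tilde u^\top\tilde C^t)$ for a matrix $\tilde C^t$ of bounded operator norm. Restrict the minimization that defines Matrix Hedge to the convex hull of these dyads for $u\in\mathcal V$. The von Neumann entropy has range $\ln(n+2)$ and is strongly concave in the trace norm, which gives the bound (Kakade et al. 2012).

For (b), let $d=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$. Let $q$ be the largest power of two with $n_0=q^d\le n/2$, so that $n_0>n/2^{d+1}$. Take the partitions from Lemma 3.1, take $a$ and $b$ from Lemma 3.2, and put
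$$p=\frac1{2^{d+1}q(1+a^2)(1+b^2)}.$$
For $j\le N$ and $s=\pm1$, let $X_{j,s}$ be zero with probability $1-p$. Otherwise let
$$X_{j,s}=\sqrt n\Big(b\,\epsilon_0e_{i_0}+a\sum_{i\in B}\epsilon_ie_i\Big).$$
Here $i_0\in\{n_0+1,\dots,n\}$, $B\in\mathcal P_j$ and $\epsilon_0=\pm1$ are independent and uniform. The other signs are uniform subject to
$$\prod_{i\in B}\epsilon_i=s\cdot\mathrm{sgn}\,\Delta_a^q\phi(\epsilon_0b),\qquad\text{where }\mathrm{sgn}\,0=1.$$
All signs are uniform and pairwise independent. So $X_{j,s}$ is centered, and its covariance is diagonal with entries at most $\max(2pb^2,\ 2^{d+1}pqa^2)\le1$.

We need two properties. First, averaging over a uniform $s$ makes all signs independent. The average loss then has the same value $\bar f$ at every point of $\mathcal U$.

Second, let $y$ be the vector of Lemma 3.1 for $s^*$, padded with ones, and let $u=y/\sqrt n$. By (3.1),
$$E\phi(u\cdot X_{j,s})=\bar f+\alpha\,s\,s_j^*,\qquad\text{where }\alpha=p\,E|\Delta_a^q\phi(\epsilon_0b)|\ge c_\phi2^{-d}q^{-5}.$$

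The adversary cycles through $j=1,\dots,N'$, where $N'=\min(N,T)$, and draws a fresh uniform sign $s_t$ in each trial. Every algorithm has expected total loss $T\bar f$. In hindsight, choose $s_j^*$ opposite in sign to the sum of the $s_t$ used with $j$. Each $j$ is used at least $T/(2N')$ times, and a sum of $m$ uniform signs has expected absolute value at least $\sqrt{m/2}$. The expected regret is therefore at least $\frac\alpha2\sqrt{TN'}$.

Finally, $N\ge n/(2^{d+1}q\,d^d)$, and both $q$ and $d^d$ are at most $e^{c\sqrt{\ln n\ln\ln n}}$. This gives the stated bound.

On the sphere, multiply each loss by a further independent uniform sign. Every algorithm then has expected loss zero. The best of the vectors $y/\sqrt n$ has expected loss at most $-\frac\alpha2\sqrt{TN'}$. □

Hedge on the $2^n$ points of $\mathcal U$ has regret $O_\phi(\sqrt{T\min(T,n)})$. So on this class, part (b) is tight up to a factor $n^{o(1)}$.

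No fixed number of moments can replace the assumption of Theorem 2.1 either. For $\phi(x)=|x|$, the function $\Delta_a^q\phi$ vanishes outside $[-aq,aq]$, so $|b|\le aq$. For fixed $k\ge2$ and any unit $u$, it follows that
$$E|u\cdot X_{j,s}|^k\le n^{k/2}(2aq)^k/n_0=n^{k/2-1+o(1)}.$$
After rescaling these moments to at most one, the regret is still $n^{1/k-o(1)}\sqrt T$ for $T\ge n$.

## 4 Conclusions

Under a second moment bound, the mean and the variance stand alone among continuous expected losses of quadratic growth: only their linear combinations have regret logarithmic in $n$ on every comparison class. Under a Poincaré inequality, all admissible risks have essentially the regret of the variance. Their losses are not functions of a density matrix, but the von Neumann entropy still bounds how much there is to learn.

Several questions remain open. Update (2.6) works on a net of exponential size, and we do not know which risks allow an efficient implementation with the same regret. For subgaussian loss vectors and general admissible risks, our bound is exponential in $1/\varepsilon^2$, and a $\sqrt T$ rate may hold there too. Our lower bound on the sphere uses both signs of $\phi$. It does not settle whether pure minimization of a convex Lipschitz risk over the sphere is hard under a covariance bound. Finally, we have not tried to optimize the powers of $\ln T$.

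## Appendix A: Proof of the Gaussian approximation

*Proof of Lemma 2.4* The left side is at most 2, so we may assume $r\sqrt\lambda\le1$. We project $Y$ onto the range of $W$, which preserves the Poincaré inequality, and work in the eigenbasis of $W$. The plan is to switch on the coordinates of $z$ gradually and derive a differential equation.

For $0<s\le\lambda$, let $A_s$ be the diagonal matrix with entries $a_i=\min(1,\sqrt{s/\rho_i})$. Then $A_\lambda=\mathrm{Id}$, and $A_sz$ has covariance at most $s\,\mathrm{Id}$. Define
$$G_s=g\,e^{\mathrm i(A_sz)\cdot y},\qquad h_s(y)=E_\mu G_s,\qquad\bar h(s)=E\,h_s(Y),$$
$$P_s=\{i:\rho_i>s\},\qquad k=k(s)=\sum_{i\in P_s}C_{ii},\qquad v(s)=\sum_iC_{ii}\min(\rho_i,s).$$
We have $v(\lambda)=\mathrm{tr}(WC)$, and $v'=k$ except at finitely many points. By the Cauchy–Schwarz inequality, $|\nabla h_s|\le\sqrt s$ everywhere.

For a function $F$ of $(u,y)$, write $\|F\|^2=E_YE_\mu|F|^2$. With $D$ acting in the variable $u$, define the seminorms $N_s$ by
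$$N_s(F)^2=\frac1s\,E_Y\sum_{i\in P_s}\sum_ja_i^2a_j^2\,|D_{ij}(F)|^2.$$

*Step 1: the differential equation.* Except at finitely many $s$, we have $\partial_sh_s=\frac1{2s}\sum_{i\in P_s}y_i\,\partial_ih_s$. For $i\in P_s$, let $\psi_i=\partial_ih_s+s\,y_ih_s$. Then
$$\bar h'=\frac1{2s}\sum_{i\in P_s}E[Y_i\psi_i(Y)]-\frac12E\Big[h_s(Y)\sum_{i\in P_s}Y_i^2\Big].$$
Since $a_i^2\rho_i=s$ for $i\in P_s$, the terms containing $h_s$ itself cancel in the derivative of $\psi_i$:
$$\partial_j\psi_i=-a_ia_jD_{ij}(G_s)+s\,y_i\,\partial_jh_s.$$
Each $Y_i$ is centered, so the Poincaré inequality gives $|E[Y_i\psi_i]|\le r\sqrt{C_{ii}}\,(E|\nabla\psi_i|^2)^{1/2}$. Summing over $P_s$,
$$\sum_{i\in P_s}|E[Y_i\psi_i]|\le r\sqrt{ks}\,N_s(G_s)+rks^{3/2}.$$
The Poincaré inequality also shows that $\sum_{i\in P_s}Y_i^2$, whose mean is $k$, has standard deviation at most $2r\sqrt k$. Likewise $\mathrm{sd}\,h_s(Y)\le r\sqrt s$. Altogether,
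$$\Big|\bar h'+\frac k2\bar h\Big|\le\frac r2\sqrt{\frac ks}\,N_s(G_s)+\frac r2k\sqrt s+r^2\sqrt{ks}.\tag{A.1}$$

*Step 2: integration.* Let $\tau_s=e^{-(v(\lambda)-v(s))/4}$. This factor is nondecreasing, with $\tau_\lambda=1$ and $\int_0^\lambda\tau_s^2k\,ds\le2$. Also $(\tau_s^2\bar h)'=\tau_s^2(\bar h'+k\bar h/2)$. Put
$$F_s=\tau_sG_s,\qquad s_0=\lambda/n,\qquad\mathcal N^2=\int_{s_0}^\lambda N_s(F_s)^2\,\frac{ds}s.$$
Multiply (A.1) by $\tau_s^2$ and integrate, applying the Cauchy–Schwarz inequality to the first and third terms:
$$|\bar h(\lambda)-\tau_{s_0}^2\bar h(s_0)|\le r\mathcal N+r\sqrt\lambda+r^2\lambda.$$
At the lower end, $v(s_0)\le nr^2s_0=r^2\lambda$. Hence
$$|\bar h(s_0)-E_\mu g|\le\sqrt{v(s_0)}\le r\sqrt\lambda,\qquad|\tau_{s_0}^2-e^{-v(\lambda)/2}|\le r^2\lambda/2.$$
At the upper end, $E|h_\lambda(Y)-\bar h(\lambda)|\le r\sqrt\lambda$. So the left side of the lemma is at most $r\mathcal N+5r\sqrt\lambda$. It remains to show $\mathcal N\le c\ell\sqrt\lambda$.

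*Step 3: bounds for a fixed function.* We have $a_i^2a_j^2\Lambda_{ij}\le s$. Moreover
$$\int_0^{\rho_i}a_i^2a_j^2\,\frac{ds}{s^2}=\frac{1+\max(0,\ln(\rho_i/\rho_j))}{\max(\rho_i,\rho_j)}\le\frac2{\Lambda_{ij}}.$$
By stability (2.3), every fixed $F$ therefore satisfies
$$N_s(F)^2\le\lambda\|F\|^2\qquad\text{and}\qquad\int_0^\lambda N_s(F)^2\,\frac{ds}s\le2\lambda\|F\|^2.\tag{A.2}$$

*Step 4: the path $F_s$ varies little.* We claim that for any intervals $[s_m,t_m]\subseteq[s_0,\lambda]$ with disjoint interiors,
$$\sum_m\|F_{t_m}-F_{s_m}\|^2\le16.\tag{A.3}$$
Write $F_t-F_s=(\tau_t-\tau_s)G_t+\tau_s(G_t-G_s)$. The squared norms of the first terms sum to at most one. Since $|e^{\mathrm ix}-e^{\mathrm ix'}|\le|x-x'|$, those of the second terms sum to at most $E_\mu[|g|^2z^\top Qz]$, where
$$Q=\sum_m\tau_{s_m}^2B_mCB_m,\qquad B_m=A_{t_m}-A_{s_m}.$$
The $B_m$ are nonnegative diagonal matrices whose sum is at most $\mathrm{Id}$. Thus $0\preceq Q\preceq r^2\,\mathrm{Id}$. The inequality $(a-a')^2\le a^2-a'^2$ for $a\ge a'\ge0$ gives
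$$\mathrm{tr}(WQ)\le\sum_m\tau_{s_m}^2\big(v(t_m)-v(s_m)\big)\le2.$$
By (2.4), $\mathrm{Var}_\mu(z^\top Qz)\le2\lambda r^2$. The assumptions on $g$ now give
$$E_\mu[|g|^2z^\top Qz]\le2+(E_\mu|g|^4)^{1/2}\,r\sqrt{2\lambda}\le2+2\sqrt2<5.$$
Since $(1+\sqrt5)^2<16$, the claim follows.

*Step 5: dyadic decomposition.* We finish with the classical Rademacher–Menshov argument. Let $m_0\le c\ell$ be the least nonnegative integer with $2^{m_0}\ge\ln n$. For $0\le m\le m_0$, cut $(s_0,\lambda]$ into $2^m$ half-open cells of equal measure under $ds/s$. Let $[s]_m$ be the right endpoint of the cell containing $s$. Then
$$F_s=F_\lambda+\sum_{m=1}^{m_0}\big(F_{[s]_m}-F_{[s]_{m-1}}\big)+\big(F_s-F_{[s]_{m_0}}\big).$$
We bound the contribution of each term to $\mathcal N$.

- The first term contributes at most $\sqrt{2\lambda}$ by (A.2).
- The $m$-th difference is constant on each cell of level $m$. It is zero on right halves. On a left half it is, up to sign, the increment of $F$ across the neighboring right half. By (A.3) and the second part of (A.2), it contributes at most $4\sqrt{2\lambda}$.
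- The finest cells have measure at most one. By the first part of (A.2), the squared contribution of the last term is at most $\lambda\sum_{\text{cells}}\sup_{s\in\text{cell}}\|F_s-F_{[s]_{m_0}}\|^2$. This is at most $16\lambda$ by (A.3).

Hence $\mathcal N\le\sqrt{2\lambda}\,(1+4m_0)+4\sqrt\lambda\le c\ell\sqrt\lambda$. □

## Appendix B: Proof of bounds for the subgaussian case

We use a coupling of Hua et al. (2026, Theorem 2.2, Lemma 3.1 and Proposition 3.3), which builds on van Handel (2025). There is an absolute constant $\kappa$ such that every subgaussian vector is a weak limit of finitely supported vectors $X$ with the following property. The vector $X$ can be coupled with $\Gamma\sim N(0,\kappa^2\mathrm{Id})$ so that $E[\Gamma\mid X]=X$ and, given $X$, the vector $\Gamma$ has a log-concave density with respect to $N(0,\kappa^2\mathrm{Id})$. By Brascamp and Lieb (1976), $\Gamma-X$ is then centered and $\kappa$-Poincaré given $X$.

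**Lemma B.1** *Let $X$ be subgaussian and $\chi_\xi(u)=Ee^{\mathrm i\xi u\cdot X}$. If $\mu$ is $\lambda$-stable with $0<\lambda\le1$, then $\mathrm{sd}_\mu(\chi_\xi)\le c\,\ell\sqrt\lambda\,e^{c\xi^2}$.*

*Proof* Since $\mu$ is finitely supported, the bound passes to weak limits. So we may assume that $X$ has the coupling above. Put $r=\kappa|\xi|$, and assume $\mathrm{sd}_\mu(\chi_\xi)>r\sqrt\lambda$. Choose $g$ as in the proof of (2.7), and let $h(x)=E_\mu[g\,e^{\mathrm i\xi z\cdot x}]$. Then $\mathrm{sd}_\mu(\chi_\xi)\le E|h(X)|$.

Lemma 2.4, applied to $\xi\Gamma$ and $g$, gives $E|h(\Gamma)|\le c\ell r\sqrt\lambda$. Now condition on $X=x$, and apply the lemma to $\xi(\Gamma-x)$ and $g\,e^{\mathrm i\xi z\cdot x}$. This gives
$$E\big[\,|h(\Gamma)-e^{-v_x/2}h(x)|\ \big|\ X=x\big]\le c\ell r\sqrt\lambda$$
for some $0\le v_x\le r^2$. Together, the two bounds give $E|h(X)|\le c\ell r\sqrt\lambda\,e^{r^2/2}$. □

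*Proof of Theorem 2.2* (a) In both cases $E|u\cdot X|^m\le(cm)^m$ on the unit ball. In particular, the losses are $c_k$-Lipschitz and $\sigma_0\le c_k$.

Let $\mu$ be $4^{-j}$-stable, and let $g$ be centered with $E_\mu|g|^2\le1$. Put $F(\xi)=E_\mu[g\chi_\xi]$. There is an absolute constant $\xi_0>0$ such that the $m$-th Taylor term of $F$ is at most $2^{-m}$ in absolute value on $[-\xi_0,\xi_0]$. On this interval $|F|\le c\ell2^{-j}$, by Lemma B.1 or by (2.7). The Taylor polynomial of degree $k+j$ therefore obeys a bound of the same form. Applying Markov's inequality for polynomials $k$ times gives
$$\big|E_\mu[g\,E(u\cdot X)^k]\big|=|F^{(k)}(0)|\le c_k\,\ell\,(j+1)^{2k}2^{-j}.$$
Taking the supremum over $g$ bounds $\sigma_j(f^t)$ by the same quantity. With $J=\lceil\log_4T\rceil$ we get $K(f^t)\le c_k\ell^2J^{4k+1}$. After tuning $\eta$, Lemma 2.3 gives regret $c_k\ell J^{2k+1}\sqrt{T\ln n}$. As in Theorem 2.1, we may replace $\ell$ by $\ln T$.

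(b) Here $E(u\cdot X)^2\le4|u|^2$. So the losses are 2-Lipschitz and $\sigma_j\le2$ for all $j$. For $0<\theta\le1$, split the integral (2.1) at $\theta$ and $1/\theta$. Use $|\chi_\xi-1|\le2\xi^2$ on the first part and Lemma B.1 on the middle part. As in Lemma 2.5, this gives
$$\sigma_J(f^t)\le c\theta+c\,\ell\,2^{-J}e^{c/\theta^2}.$$
Take $\theta$ to be a small multiple of $\varepsilon$. Then $\sigma_J\le\varepsilon/16$ for some $J$ with $4^J\le\ell^2e^{c/\varepsilon^2}$. We have $K(f^t)\le2\cdot4^J$, so Lemma 2.3 with tuned $\eta$ bounds the regret by
$$c\sqrt{J4^JT\ln n}+\varepsilon T/4+2.$$
Since $J\le c\ell/\varepsilon^2$, this is at most $\varepsilon T$ for $T$ as in the statement. □

## References

Arora, S., & Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. In *STOC '07*.

Asadi, A. R., Abbe, E., & Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. In *NeurIPS '18*.

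Bhatia, R. (1997). *Matrix analysis*. Berlin: Springer.

Bobkov, S. G., Chistyakov, G. P., & Götze, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.*, *48*.

Brandão, F. G. S. L., & Harrow, A. W. (2013). Quantum de Finetti theorems under local measurements with applications. In *STOC '13*.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, *22*.

Briët, J., Naor, A., & Regev, O. (2012). Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.*, *19*.

Briët, J., Dvir, Z., & Gopi, S. (2019). Outlaw distributions and locally decodable codes. *Theory Comput.*, *15*.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge: Cambridge University Press.

Courtade, T. A., Fathi, M., & Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Stat.*, *55*.

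Diakonikolas, I., Hopkins, S. B., Pensia, A., & Tiegel, S. (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. In *STOC '25*.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, *176*.

Even-Dar, E., Kearns, M., & Wortman, J. (2006). Risk-sensitive online learning. In *ALT '06*.

Gaillard, P., & Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. In *COLT '15*.

Gong, W., Li, T., Wang, X., & Zhang, Z. (2025). *Instance-optimal matrix multiplicative weight update and its quantum applications*. arXiv:2509.08911.

Gromov, M., & Milman, V. D. (1983). A topological application of the isoperimetric inequality. *Am. J. Math.*, *105*.

Hua, D., Song, A., & Tudose, S. (2026). *On Talagrand's convexity conjecture*. arXiv:2605.10908.

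Jiang, H., Lee, Y. T., & Vempala, S. S. (2020). A generalized central limit conjecture for convex bodies. In *Geometric aspects of functional analysis*. Springer.

Kakade, S. M., Shalev-Shwartz, S., & Tewari, A. (2012). Regularization techniques for learning with matrices. *J. Mach. Learn. Res.*, *13*.

Kalai, A., & Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, *71*.

Katz, J., & Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. In *STOC '00*.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*

Kothari, P. K., & Steinhardt, J. (2017). *Better agnostic clustering via relaxed tensor norms*. arXiv:1711.07465.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA '12*.

Rakhlin, A., Sridharan, K., & Tewari, A. (2015). Online learning via sequential complexities. *J. Mach. Learn. Res.*, *16*.

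Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, *19*.

Tishby, N., Pereira, F. C., & Bialek, W. (1999). The information bottleneck method. In *Proceedings of the 37th Allerton conference*.

Tsuda, K., Rätsch, G., & Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projections. *J. Mach. Learn. Res.*, *6*.

van Handel, R. (2025). *On the subgaussian comparison theorem*. arXiv:2512.18588.

Warmuth, M. K., & Kuzmin, D. (2012). Online variance minimization. *Mach. Learn.*, *87*, 1–32.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *ICML '03*.
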